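\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[algoruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\items}{\mathcal I}
\newcommand{\classes}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\fam}{\mathfrak F}
\newcommand{\Sopt}{\mathcal S^\star}
\newcommand{\opt}{\mathit{OPT}}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\eps}{\varepsilon}

\title{Exact Asymptotic Approximation Thresholds for the\\ Bin Packing Problem with Setups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{Bin Packing Problem with Setups} (BPPS), each class of items takes up a setup weight and pays a setup cost in every bin that it uses. The best published approximation ratio is $2$, even asymptotically. We determine the best asymptotic ratio achievable in polynomial time under every combination of bounds on the setup weights, the setup costs, and the number of classes. Suppose that setup weights are at most $\sigma$ times the bin capacity, that setup costs are at most $\varphi$ times the bin cost, and that there are at most $\mu$ classes per bin of an optimal solution. Unless $\mathsf P=\mathsf{NP}$, the best ratio is exactly
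\[
1+\frac{\bar\mu\,(\kappa+\varphi)}{1+2\bar\mu\varphi},
\qquad\text{where}\quad
\kappa=\frac1{\lceil 1/\sigma\rceil-1}
\quad\text{and}\quad
\bar\mu=\min\Bigl\{\mu,\frac12\Bigr\}.
\]
This value ranges from $1$, for classical bin packing, to $3/2$, for the unrestricted BPPS. A single deterministic polynomial-time algorithm attains it for all values of the three parameters, without knowing them. The lower bound persists when all items are an arbitrarily small fraction of the capacity. In particular, allowing setups of any fixed positive relative size rules out an asymptotic approximation scheme.
\end{abstract}

\section{Introduction}\label{sec:intro}

An instance $I$ of the \emph{Bin Packing Problem with Setups} (BPPS) specifies a bin capacity $d$, a bin cost $r$, and a set $\items$ of $n$ items with weights $w_i$. All these numbers are positive integers. The set $\items$ is divided into $m$ nonempty classes $\items_c$, $c\in\classes$. Class $c$ has a \emph{setup weight} $s_c$ and a \emph{setup cost} $f_c$, both nonnegative integers. We write $d_c:=d-s_c$ and assume that $w_i\le d_c$ for all $i\in\items_c$.

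For $S\subseteq\items$, let $w(S)$ be the total weight of its items, and let $\classes(S)$ be the set of classes that meet $S$. These classes are \emph{active} in $S$. We call $S$ a \emph{packing pattern} if its \emph{load} $w(S)+\sum_{c\in\classes(S)}s_c$ is at most $d$. The task is to find a partition $\mathcal S$ of $\items$ into nonempty packing patterns that minimizes
\[
r\,|\mathcal S|+\sum_{S\in\mathcal S}\ \sum_{c\in\classes(S)}f_c .
\]
The minimum is denoted by $\opt(I)$, and the binary encoding length of $I$ by $|I|$. When all setups vanish, we recover the classical \emph{Bin Packing Problem} (BPP).

\citet{BPPSform} introduced the BPPS to model problems in production planning and distribution, and studied integer programming formulations for it. In a second paper, \citet{BPPSapprox} showed that the usual greedy rules for the BPP have unbounded ratios in the presence of setups. They also gave a $2$-approximation algorithm, which packs the classes separately and then merges bins. Its ratio is $2$ in the asymptotic sense as well, and remains $2$ when setup costs are zero and setup weights are a vanishing fraction of the capacity. This contrasts with the BPP, which has an asymptotic approximation scheme \citep{FL81} and even a polynomial-time algorithm of asymptotic ratio $1$ \citep{KK82}.

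For several related problems, asymptotic schemes are known when the number of classes is constant. \citet{XM08} give one for bin packing with shelf divisions, where the divisions act as a common setup weight. \citet{EIL10} give one for class-constrained bin packing. They also rule out such a scheme for an arbitrary number of classes, which is the closest precedent for our lower bound. \citet{JKMR19} give an efficient approximation scheme for makespan scheduling with class setup times. In packing terms, that scheme enlarges the bins, which is not allowed here.

Two special cases of the BPPS are routing problems on trees. Without setup costs, it is a case of distance-constrained vehicle routing. For that problem, \citet{NR12} obtain ratio $2$, and \citet{DMZ23} obtain a ratio of about $1.691$ in pseudo-polynomial time. Without setup weights, it is a case of unsplittable capacitated vehicle routing, for which \citet{MZ23} obtain ratio $3/2+\eps$. Their analysis pays for an additional subtour by charging it to two existing ones, and we use the same principle to pay for additional setups.

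\citet{BPPSapprox} ask whether the factor $2$ can be improved. They also ask what can be gained by restricting the number of classes, the setup weights, the setup costs, or the item weights. We answer both questions for the asymptotic ratio, with matching upper and lower bounds.

Section~\ref{sec:prelim} defines the restricted families of instances and states the main theorem. Section~\ref{sec:lower} proves the lower bound, by counting edges in the graph that joins classes to bins. Section~\ref{sec:lists} contains the main structural result: for each class one can list a few ways of splitting it, so that using only listed splits costs, up to a small error, at most one additional setup per class and at most one per two bins. Section~\ref{sec:algorithm} shows how to choose from the lists and derives the upper bound. Section~\ref{sec:conclusions} discusses the scope of the results and some remaining questions.

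\section{Asymptotic ratios under structural restrictions}\label{sec:prelim}

We use the asymptotic measure of \citet{BPPSapprox}. Let $\nu(I)$ be the least number of bins in an optimal solution to $I$, and let $\mathcal A(I)$ be the cost of the solution returned by an algorithm $\mathcal A$. The \emph{asymptotic worst-case performance ratio} of $\mathcal A$ on a family $\fam$ of instances is
\[
R^\infty_{\mathcal A}(\fam):=\lim_{N\to\infty}\ \sup\left\{\frac{\mathcal A(I)}{\opt(I)}\ :\ I\in\fam,\ \nu(I)\ge N\right\}.
\]

\begin{definition}\label{def:family}
For $\sigma\in[0,1]$, $\varphi\in[0,\infty]$ and $\mu\in(0,\infty]$, the family $\fam(\sigma,\varphi,\mu)$ consists of the instances with
\[
s_c\le\sigma d\quad\text{and}\quad f_c\le\varphi r\quad\text{for all }c\in\classes,
\qquad\text{and}\qquad m\le\mu\,\nu(I).
\]
Put $\bar\mu:=\min\{\mu,1/2\}$ and
\[
\kappa:=\begin{cases}
0&\text{if }\sigma=0,\\
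1/k&\text{if }\frac1{k+1}\le\sigma<\frac1k\text{ for an integer }k\ge2,\\
1&\text{if }\sigma\ge\frac12 .
\end{cases}
\]
The \emph{threshold} of the family is
\[
\rho(\sigma,\varphi,\mu):=1+\frac{\bar\mu\,(\kappa+\varphi)}{1+2\bar\mu\varphi},
\]
understood as its limit $3/2$ when $\varphi=\infty$.
\end{definition}

The family $\fam(1,\infty,\infty)$ contains every instance. The number $\kappa$ is the share of a bin needed by a setup of weight $\sigma d$ together with a very small positive weight of items.

\begin{theorem}\label{thm:main}
There is a deterministic polynomial-time algorithm $\LS$ for the BPPS such that, for all $\sigma$, $\varphi$ and $\mu$,
\[
R^\infty_{\LS}\bigl(\fam(\sigma,\varphi,\mu)\bigr)\le\rho(\sigma,\varphi,\mu).
\]
Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm has a ratio below $\rho(\sigma,\varphi,\mu)$ on any one of these families. This remains true if item weights are restricted to be at most $\omega d$, for any fixed $\omega>0$.
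\end{theorem}

The lower bound is Proposition~\ref{prop:lower} and the upper bound is Proposition~\ref{prop:upper}. Table~\ref{tab:values} shows some values of the threshold.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
&$\varphi=0$&$\varphi=1/4$&$\varphi=1$&$\varphi=\infty$\\
\midrule
$\sigma=0$&$1$&$11/10$&$5/4$&$3/2$\\
$1/10\le\sigma<1/9$&$19/18$&$103/90$&$23/18$&$3/2$\\
$1/4\le\sigma<1/3$&$7/6$&$37/30$&$4/3$&$3/2$\\
$1/3\le\sigma<1/2$&$5/4$&$13/10$&$11/8$&$3/2$\\
$1/2\le\sigma\le1$&$3/2$&$3/2$&$3/2$&$3/2$\\
\bottomrule
\end{tabular}
\caption{The threshold when the number of classes is unrestricted.}\label{tab:values}
\end{table}

We need three facts about the BPP. The first two concern Next Fit (NF) and First Fit (FF) and are elementary. The third is due to \citet{KK82}.
\begin{itemize}
\item[(F1)] NF packs pieces whose total size is $x$ times the capacity into at most $2x+1$ bins.
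\item[(F2)] Suppose that FF adds pieces of size at most $\theta d$, where $\theta<1$, to a packing with $N$ bins of capacity $d$. If the old and new pieces have total size at most $xd$, then the result has at most $\max\{N,\,x/(1-\theta)+1\}$ bins.
\item[(F3)] A \emph{configuration} is a multiset of sizes with sum at most $d$. A \emph{fractional packing} gives nonnegative multiplicities to configurations so that each size is covered at least as often as it occurs in the instance. If there is a fractional packing of total multiplicity $Z$, then a packing with at most $Z+O(\log^2(Z+2))$ bins can be computed in polynomial time.
\end{itemize}

\section{Inapproximability below the threshold}\label{sec:lower}

The hard instances contain many copies of a class that fills two bins exactly if a given \textsc{Partition} instance has a solution. Otherwise each copy needs a third setup. We show that each of these setups forces $\kappa$ additional bins, however the classes are mixed.

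\begin{proposition}\label{prop:lower}
Fix $\sigma$, $\varphi$, $\mu$ and $\omega>0$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm has an asymptotic ratio below $\rho(\sigma,\varphi,\mu)$ on the instances of $\fam(\sigma,\varphi,\mu)$ whose item weights are at most $\omega d$.
\end{proposition}

\begin{proof}
\textsc{Partition} asks whether a list of positive integers with sum $2B$ has a sublist with sum $B$. It is $\mathsf{NP}$-complete \citep{GJ79}. Put $W:=2B+1$, $p:=\lceil1/\omega\rceil$ and $D:=pW+B$, and append $2p$ copies of $W$ to the list. The padded list has sum $2D$, and its entries are at most $W\le\omega D$. By reducing modulo $W$, we see that it has a sublist with sum $D$ exactly when the original answer is yes.

If $\sigma>0$, put $k:=1/\kappa$ and $s:=D$. If $\sigma=0$, put $k:=1$ and $s:=0$. The capacity is $d:=kD+s$, so $s\le\sigma d$ in both cases. Choose integers $N\ge1$, $r\ge1$ and $f\ge0$ with $f/r\le\varphi$, and put
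\[
H:=\max\bigl\{1,\ \lceil(N+1)/\mu\rceil-2N\bigr\}.
\]
The instance has $N+1$ classes, all with setup weight $s$.
\begin{itemize}
\item There are $N$ \emph{hard} classes with setup cost $f$. The item weights of each are the entries of the padded list multiplied by $k$.
\item There is one \emph{filler} class with setup cost $0$. It has $pH$ items of weight $kW$ and $H$ items of weight $kB$.
\end{itemize}
All item weights are at most $\omega d$. Their sum is $(2N+H)kD$, and a bin holds item weight at most $kD$. Every solution therefore has at least $2N+H$ bins. In particular $m\le\mu\,\nu(I)$, and the instance belongs to the family.

If the answer is yes, each hard class fits in two bins and the filler class fits in $H$ bins. Hence
\[
\opt(I)\le Y:=r(2N+H)+2Nf .
\]
We claim that, if the answer is no, then
\begin{equation}\label{eq:no}
\opt(I)\ge Y+N(f+\kappa r).
\end{equation}
In any solution each hard class is now active in at least three bins. This proves~\eqref{eq:no} for $\sigma=0$.

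For $\sigma>0$, form the bipartite graph that joins each class to the bins in which it is active. Take a connected component with $j$ hard classes, $\chi\in\{0,1\}$ filler classes, $b$ bins and $e$ edges. Adding the loads of its bins and dividing by $D$ gives the first of the inequalities
\[
k(2j+\chi H)+e\le(k+1)b,\qquad e\ge j+\chi+b-1,
\]
and connectivity gives the second. Together they imply
\begin{equation}\label{eq:component}
kb\ge k(2j+\chi H)+j+\chi-1 .
\end{equation}
Suppose that $\chi=0$ and that~\eqref{eq:component} is an equality. Then the component is a tree and all its bins are full. Hard classes have degree at least three, so some bin is a leaf. That bin contains items of a single hard class with total weight $kD$, contradicting the answer no.

Both sides of~\eqref{eq:component} are integers, so $kb\ge k(2j+\chi H)+j$ for both values of $\chi$. Summing over the components, the solution has at least $2N+H+N/k$ bins. This proves~\eqref{eq:no}.

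As $N\to\infty$, we have $N/(2N+H)\to\bar\mu$, and therefore
\[
\frac{Y+N(f+\kappa r)}{Y}\longrightarrow\rho(\sigma,f/r,\mu).
\]
This limit tends to $\rho(\sigma,\varphi,\mu)$ as $f/r\to\varphi$. Given an algorithm $\mathcal A$ with a smaller asymptotic ratio, we can thus fix constants $r$, $f$ and $N$ so that $\mathcal A(I)<Y+N(f+\kappa r)$ whenever the answer is yes. By~\eqref{eq:no}, $\mathcal A$ then decides \textsc{Partition}.
\end{proof}

\section{Short lists of class-wise packings}\label{sec:lists}

A \emph{batch} of class $c$ is a nonempty set $P\subseteq\items_c$ with $w(P)\le d_c$. Its \emph{size} is $s_c+w(P)$ and its \emph{cost} is $f_c$. If we partition the items into batches and pack the batches as BPP pieces, we obtain a BPPS solution. Its cost is at most the total cost of the batches plus $r$ times the number of bins. Conversely, intersecting the patterns of a BPPS solution with the classes gives a packing of batches with the same cost.

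The algorithm of \citet{BPPSapprox} commits to one partition of each class into batches. We keep a list of alternatives.

\begin{definition}
A \emph{list system} is a partition of $\items$ into \emph{units}, each contained in one class, together with a nonempty list $\mathcal P_U$ of \emph{plans} for each unit $U$. A plan is a partition of $U$ into batches. A \emph{selection} chooses one plan for each unit. Its \emph{value} is the total cost of the chosen batches plus $r$ times the least number of bins into which they can be packed.
\end{definition}

The reduction in Section~\ref{sec:lower} exploits the difficulty of splitting a class when two of its batches both have to fit exactly. The next lemma shows that a short list suffices once, of any two batches, at least one has a little room to grow. Below, $g$ denotes a function of the indicated parameters that may change from one occurrence to the next. Constants in $O(\cdot)$ are absolute.

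\begin{lemma}\label{lem:list}
Let $J\subseteq\items$, let $q\ge1$ be an integer, and let $\alpha\in(0,1]$ be rational. In time $g(q,\alpha)\,|I|^{O(1)}$ one can compute a list of ordered partitions $(J_1,\dots,J_q)$ of $J$, with empty parts allowed, that has the following property. Suppose that an ordered partition $(P_1,\dots,P_q)$ of $J$ and numbers $a_1,\dots,a_q\ge0$ satisfy
\begin{equation}\label{eq:pair}
\max\{a_i,a_j\}\ge\alpha\min\{w(P_i),w(P_j)\}\qquad\text{for all }i\ne j.
\end{equation}
Then some member of the list satisfies $w(J_j)\le w(P_j)+a_j$ for every $j$.
\end{lemma}

\begin{proof}
We construct $(J_1,\dots,J_q)$ from a small amount of data about the $P_j$ and the $a_j$. The list is obtained by trying all possible values of these data. The order of the parts by weight is included in the data, so assume $w(P_1)\ge\dots\ge w(P_q)$. If $P_1=J$, take $(J,\emptyset,\dots,\emptyset)$. Otherwise let $\tau:=w(P_2)\ge1$.

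Let $q'\ge2$ be the last index with $w(P_{q'})\ge\alpha\tau/(2q)$. By~\eqref{eq:pair}, there is an index $e\le q'$ such that
\[
a_j\ge\frac{\alpha^2\tau}{2q}\qquad\text{for all }j\le q',\ j\ne e .
\]
Also by~\eqref{eq:pair}, some $j^\ast\in\{1,2\}$ has $a_{j^\ast}\ge\alpha\tau$. Move all items of $P_{q'+1},\dots,P_q$ into $P_{j^\ast}$, and call the resulting partition $(Q_1,\dots,Q_{q'})$. The weight moved is at most $\alpha\tau/2$. Hence $w(Q_j)\le w(P_j)+a_j/2$ for all $j\le q'$, and $w(Q_j)\le2\tau$ for $2\le j\le q'$.

We set $J_j:=\emptyset$ for $j>q'$, and from now on consider only indices $j\le q'$. It suffices to achieve
\begin{equation}\label{eq:target}
w(J_e)\le w(Q_e)\qquad\text{and}\qquad w(J_j)\le w(Q_j)+\frac{\alpha^2\tau}{4q}\quad\text{for }j\ne e.
\end{equation}
Let $t$ be the power of two with $2\tau\le t<4\tau$, and let $\gamma:=\alpha^2/(48q^2)$. We distribute three ranges of items separately.

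\emph{Items heavier than $t$.} They all belong to $Q_1$, and we put them in $J_1$.

\emph{Items with weight in $(\gamma t,t]$.} Group them by the value of $\lceil w_i/(\gamma^2t)\rceil$. Give $J_j$ as many items of each group as $Q_j$ has, with $J_e$ receiving the lightest ones. Part $e$ gains no weight. A part $j\ge2$ has fewer than $1/\gamma$ of these items, so its weight changes by at most $\gamma t$ in absolute value. The weight of part $1$ therefore changes by at most $q\gamma t$. Only the counts for $j\ge2$ are needed as data, since they determine those for $j=1$.

\emph{Items with weight at most $\gamma t$.} Let $y_j$ be their total weight in $Q_j$. For $j\ge2$, put $b_j:=\lfloor y_j/(\gamma t)\rfloor\le1/\gamma$. Give part $j\ge2$ the budget $b_j\gamma t$ if $e\ne1$, and the budget $(b_j+2)\gamma t$ if $e=1$. For $j=2,\dots,q'$ in turn, give $J_j$ an inclusion-wise maximal set of unassigned items of this range within its budget. Put the rest in $J_1$. If $J_1$ receives anything, then every other part is within $\gamma t$ of its budget. Consequently, if $e\ne1$, no part $j\ge2$ gains weight and part $1$ gains at most $2q\gamma t$. If $e=1$, part $1$ gains no weight and every other part gains at most $2\gamma t$.

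Altogether part $e$ gains no weight, and every other part gains at most $3q\gamma t<\alpha^2\tau/(4q)$. This is~\eqref{eq:target}. There are $O(\log(nd+1))$ possibilities for $t$. The other data are the order of the parts, $q'$, $e$, the counts and the $b_j$, and they have $g(q,\alpha)$ possible values.
\end{proof}

We now define our list system. Fix $\eps\le1/10$ with $1/\eps$ an integer, and put
\begin{equation}\label{eq:constants}
T:=(\eps^{-3}+1)^{\eps^{-2}},\qquad
\Gamma:=\frac{T}{\eps^3},\qquad
M:=\frac{3\Gamma}{\eps^2},\qquad
\beta:=\frac{\eps}{4M}.
\end{equation}
The \emph{volume} of class $c$ is $v_c:=w(\items_c)/d_c$. The class is \emph{light} if $v_c\le\Gamma$, and \emph{heavy} otherwise.

\medskip\noindent\emph{Light classes.}
A light class forms one unit. Its $\Gamma/\beta$ heaviest items, or all its items if there are fewer, are called \emph{coarse}. The others are called \emph{fine}. Since $v_c\le\Gamma$, a fine item weighs at most $\beta d_c$.

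For each $q\le M+1$, apply Lemma~\ref{lem:list} to the fine items with $\alpha:=\eps\beta$. Combine each resulting partition with each assignment of the coarse items to its $q$ parts, and drop empty parts. The combinations in which every part is a batch are plans. One further plan is the NF packing of the class with capacity $d_c$. By (F1), it has at most $2\Gamma+1\le M$ batches.

\medskip\noindent\emph{Heavy classes.}
Greedily glue the items of weight at most $\eps^2d_c$ into sets with weight in $(\eps^2d_c,2\eps^2d_c]$, leaving a remainder of weight at most $\eps^2d_c$. A nonempty remainder is a unit, whose only plan is a single batch. The glued sets and the individual items heavier than $\eps^2d_c$ are called \emph{blocks}. There are at most $v_c/\eps^2$ blocks.

Sort the blocks by non-increasing weight and deal them cyclically into $u_c:=\lceil v_c/\Gamma\rceil$ units. Each of these units has at most $\Gamma/\eps^2\le M$ blocks. Its plans are all its partitions into batches that keep every block whole.

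\medskip
The list system can be built in time $g(\eps)\,|I|^{O(1)}$, and every plan has at most $M+1$ batches. The following definition describes what we lose by using it.

\begin{definition}\label{def:surcharge}
Let $\Sopt$ be an optimal solution. A set $\D\subseteq\classes$ is \emph{admissible} for $\Sopt$ if
\begin{enumerate}
\item[(i)] $|\D|\le|\Sopt|/2$;
\item[(ii)] every class in $\D$ is active in at least two patterns of $\Sopt$;
\item[(iii)] every class in $\D$ has more than $1/\eps$ items, including one of weight at most $\eps d$.
\end{enumerate}
Let $b_\eps(\D)$ be the least number of bins that hold one piece of size $s_c+\eps d_c$ for each $c\in\D$. The \emph{surcharge} of $\D$ is
\[
E_\eps(\D):=\sum_{c\in\D}f_c+r\,b_\eps(\D).
\]
\end{definition}

Each of these pieces fits in a bin, so (i) and (ii) imply $E_\eps(\D)\le\opt(I)/2$.

\begin{proposition}\label{prop:structure}
For every optimal solution $\Sopt$, there are an admissible set $\D$ and a selection of value at most
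\[
(1+19\eps)\,\opt(I)+E_\eps(\D)+r .
\]
\end{proposition}

\begin{proof}
Let $N:=|\Sopt|$, and let $q_c^\star$ be the number of patterns of $\Sopt$ in which $c$ is active. Thus $\opt(I)=rN+\sum_cf_cq_c^\star$. If $c$ is active in a pattern $S$, then $w(S)\le d_c$. Hence $\sum_cw(S\cap\items_c)/d_c\le1$, which is the reduced-length inequality of \citet{DMZ23} in our setting. It follows that
\begin{equation}\label{eq:volume}
\sum_{c\in\classes}v_c\le N\qquad\text{and}\qquad v_c\le q_c^\star\quad\text{for all }c\in\classes.
\end{equation}
We view $\Sopt$ as a packing of batches into $N$ \emph{original} bins and modify it in six steps. Batches that become empty are discarded.

\medskip\noindent\emph{Step 1: merging small batches.}
Take all batches of size at most $\eps d$ out of their bins and call them \emph{loose}. The others are \emph{placed}. An original bin has fewer than $1/\eps$ placed batches, and they belong to distinct classes. While some class has two batches of size at most $\eps d$, merge them into one loose batch.

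Afterwards, loose batches have size at most $2\eps d$. Class $c$ has $q_c\le q_c^\star$ batches, at most one of which has size at most $\eps d$. The total size of all batches is still at most $Nd$, so at most $N/\eps$ batches are larger than $\eps d$.

\medskip\noindent\emph{Step 2: light classes with many batches.}
Call a light class \emph{regular} if $q_c\le M$. Any other light class has at least $M$ batches larger than $\eps d$, so there are at most $N/(\eps M)$ such classes. Replace the batches of each of them by its NF plan, and give every new batch a bin of its own. The setup cost does not increase. The number of new bins is at most $(2\Gamma+1)N/(\eps M)\le\eps N$.

\medskip\noindent\emph{Step 3: heavy classes.}
Fix a heavy class $c$. We first make its batches consist of whole blocks. Remove the items of weight at most $\eps^2d_c$ from every batch. Refill the batches in turn with glued blocks for as long as possible, without exceeding the weight removed from each. If a glued block is left over, then each batch has lost less than $2\eps^2d_c$. The leftover blocks therefore weigh at most $2\eps^2d_cq_c$ in total. By (F1), they form at most $4\eps^2q_c+1$ new batches. The remainder forms at most one more. Every new batch gets a bin of its own.

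Next we confine each batch of blocks to one unit, using the linear grouping of \citet{FL81}. Cut the sorted sequence of blocks into groups of $\eps\Gamma u_c$ consecutive blocks, the last group possibly being shorter. Since $\eps\Gamma u_c\ge\eps v_c$, there are at most $\eps^{-3}$ groups. Each unit owns exactly $\eps\Gamma$ blocks of every full group, and at most that many of the last group.

The \emph{type} of a batch is the multiset of the group indices of its blocks. A batch has at most $\eps^{-2}$ blocks, so there are at most $T$ types. For each type, delete fewer than $u_c$ batches so that the remaining number is divisible by $u_c$. Share the remaining batches of the type equally among the $u_c$ units. Now regard each remaining batch as a collection of empty slots, one for each of its blocks.

If the deleted batches contained $x_j$ blocks of a full group $j$, then each unit has $\eps\Gamma-x_j/u_c$ slots of group $j$. Each unit puts as many of its blocks of group $j+1$ as possible into its slots of group $j$. No batch becomes heavier, and at most $x_j$ blocks of group $j+1$ are left without a slot. Including the first group, the number of blocks without a slot is at most
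\[
\eps\Gamma u_c+\sum_jx_j\le\eps\Gamma u_c+\frac{Tu_c}{\eps^2}=2\eps\Gamma u_c\le4\eps v_c .
\]
Each of them becomes a new batch in a bin of its own.

Every unit of class $c$ now follows one of its plans. Since $\eps v_c\ge2$, we have created at most $4\eps^2q_c+5\eps v_c$ batches, each costing $r+f_c$ together with its bin. By~\eqref{eq:volume} there are at most $N$ heavy classes, so Step~1 gives $\sum_{c\text{ heavy}}q_c\le N/\eps+N\le2N/\eps$. Using~\eqref{eq:volume} again, the cost of this step over all heavy classes is at most
\[
13\eps\,rN+(4\eps^2+5\eps)\sum_cf_cq_c^\star\le13\eps\,\opt(I).
\]

\medskip\noindent\emph{Step 4: creating room along a matching.}
For a batch $P$ of a regular class, let $h(P)$ be the weight of its fine items. Define a multigraph whose vertices are the original bins. For every two placed batches $P,P'$ of the same regular class with $h(P),h(P')>0$, join their bins by an edge of weight $\min\{h(P),h(P')\}$.

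Build a matching greedily, scanning the edges by non-increasing weight. For an original bin $S$, let $\lambda_S$ be the weight of its matching edge, or $0$ if $S$ is unmatched. Every edge is either chosen or meets a chosen edge of at least the same weight. So any two placed batches $P,P'$ of one regular class, in bins $S,S'$, satisfy
\begin{equation}\label{eq:greedy}
\max\{\lambda_S,\lambda_{S'}\}\ge\min\{h(P),h(P')\}.
\end{equation}
Let $\D$ be the set of classes that give rise to a matching edge. It satisfies (i) and (ii) of Definition~\ref{def:surcharge}. It satisfies (iii) because each of its classes has a fine item.

Create one \emph{extra} batch for each $c\in\D$, as follows. For every matching edge of class $c$, with weight $\lambda$, consider each of the two batches that define it. Move fine items from that batch to the extra batch, one at a time, until weight at least $\beta\lambda$ has been moved. This is possible because the fine items of the batch weigh at least $\lambda$. Since $\lambda\le d_c$ and fine items weigh at most $\beta d_c$, a batch gives up at most $2\beta d_c$. Each batch does so at most once, so the extra batch has item weight at most $2\beta Md_c=\eps d_c/2$.

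The placed batches now leave free capacity at least $\beta\lambda_S$ in each original bin $S$. Inequality~\eqref{eq:greedy} still holds, because its right-hand side has not increased.

\medskip\noindent\emph{Step 5: passing to listed plans.}
Give each batch $P$ of a regular class $c$ the allowance
\[
a(P):=\begin{cases}
\eps\beta\lambda_S&\text{if $P$ is placed in bin $S$},\\
\eps\beta d_c&\text{if $P$ is loose or extra}.
\end{cases}
\]
The class has at most $M+1$ batches. Their sets of fine items and their allowances satisfy~\eqref{eq:pair} with $\alpha=\eps\beta$. For two placed batches this is~\eqref{eq:greedy}, and for any other pair it follows from $h(P)\le d_c$. We redistribute the fine items according to the partition supplied by Lemma~\ref{lem:list}, and leave the coarse items where they are. No batch grows by more than its allowance.

Do this for all regular classes. An original bin $S$ gains at most $\eps^{-1}\cdot\eps\beta\lambda_S=\beta\lambda_S$, so its placed batches still fit. A loose batch has size at most $3\eps d$. The extra batch of class $c$ has item weight at most $\eps d_c$. In particular, all nonempty parts are batches, so every regular class follows a listed plan.

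\medskip\noindent\emph{Step 6: packing the loose and extra batches.}
The extra batches fit in $b_\eps(\D)$ bins, so they cost at most $E_\eps(\D)$ together with their bins.

After Step~1, the placed and loose batches contained all the items and had total size at most $Nd$. Since then, no class has gained a placed or loose batch. Their total size is therefore still at most $Nd$. Add the loose batches to the original bins by FF. By (F2), the result has at most $N/(1-3\eps)+1\le(1+5\eps)N+1$ bins.

We have obtained a selection and a packing of its batches. Adding the increases in Steps~2, 3 and~6, the cost is at most $(1+\eps+13\eps+5\eps)\,\opt(I)+E_\eps(\D)+r$.
\end{proof}

\section{Approximation via listing and selection}\label{sec:algorithm}

The matching in Proposition~\ref{prop:structure} serves only in the analysis. The algorithm, summarized in Algorithm~\ref{alg:LS}, builds the lists and then computes a nearly optimal selection.

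\medskip
\begin{algorithm}[H]
\caption{The list-and-select algorithm $\LS_\eps$}\label{alg:LS}
\KwIn{A BPPS instance $I$ and $\eps\le1/10$ with $1/\eps$ an integer.}
\KwOut{A feasible solution to $I$.}
\tcp{Phase 1: listing}
build the list system of Section~\ref{sec:lists}\;
\tcp{Phase 2: selection}
solve the linear program~\eqref{eq:LP} approximately\;
choose one plan per unit and pack the chosen batches as in Lemma~\ref{lem:select}\;
\Return the sets of items in the bins\;
\end{algorithm}
\medskip

Phase~2 adapts the configuration program and the approximate separation method of \citet{KK82}. To attain the threshold exactly, we need the exponent of the running time to be independent of $\eps$.

\begin{lemma}\label{lem:select}
Let $V$ be the least value of a selection. In time $g(\eps)\,|I|^{O(1)}$ one can compute a selection and a packing of its batches with total cost at most $(1+4\eps)V+g(\eps)\,r$.
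\end{lemma}

\begin{proof}
For a plan $\pi$, let $f(\pi)$ be the total cost of its batches, and let $\pi_a$ be the number of its batches of size $a$. Let $K$ range over the configurations made of sizes that occur in the lists, and let $K_a$ be the multiplicity of $a$ in $K$. The following program has optimal value at most $V$:
\begin{equation}\label{eq:LP}
\begin{aligned}
\min\quad&r\sum_Kz_K+\sum_\pi f(\pi)\,y_\pi\\
\text{s.t.}\quad&\sum_{\pi\in\mathcal P_U}y_\pi=1&&\text{for every unit }U,\\
&\sum_KK_az_K\ge\sum_\pi\pi_ay_\pi&&\text{for every size }a,\\
&y,z\ge0 .
\end{aligned}
\end{equation}

\emph{Solving the program.} The dual maximizes $\sum_U\xi_U$ subject to $\eta\ge0$ and
\[
\xi_U\le f(\pi)+\sum_a\pi_a\eta_a\quad(\pi\in\mathcal P_U),
\qquad\qquad
\sum_aK_a\eta_a\le r\quad(\text{all }K).
\]
For an integer $X$, add the constraint $\sum_U\xi_U\ge X$ and run the ellipsoid method \citep{GLS88}. Check all constraints directly, except those indexed by configurations. Among these, check only a configuration that maximizes $\sum_aK_a\eta_a$ within a factor $1+\eps$. It is found by the fully polynomial approximation scheme for unbounded knapsack \citep{IK75}.

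If a point passes the checks, dividing it by $1+\eps$ makes it dual feasible, so $X\le(1+\eps)V$. If no point passes, the polynomially many constraints generated are inconsistent. By duality, \eqref{eq:LP} restricted to the generated configurations then has value less than $X$. Since $V\le n(r+\max_cf_c)$, binary search on $X$ yields a feasible solution $(y,z)$ of value at most $(1+\eps)V+1$. The time is polynomial in $1/\eps$ and the encoding length of the lists and costs. Put $Z:=\sum_Kz_K$.

\emph{Choosing the plans.} Call a batch \emph{large} if its size is at least $\theta_0:=\lfloor\eps d\rfloor+1$. For an integer $\theta$, put
\[
N_y(\theta):=\sum_\pi y_\pi\sum_{a\ge\theta}\pi_a .
\]
Then $N_y(\theta_0)\le Z/\eps$. For as long as it exists, let $\theta_{j+1}$ be the least integer with $N_y(\theta_{j+1})<N_y(\theta_j)-\eps Z$. This defines at most $\eps^{-2}$ integers $\theta_0<\theta_1<\cdots$. If $\theta\ge\theta_0$ and $\theta_j$ is the largest of them not exceeding $\theta$, then
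\begin{equation}\label{eq:checkpoint}
N_y(\theta_j)\le N_y(\theta)+\eps Z .
\end{equation}
Compute an optimal vertex $y'$ of the program that minimizes $\sum_\pi f(\pi)y'_\pi$ subject to $y'\ge0$ and
\[
\sum_{\pi\in\mathcal P_U}y'_\pi=1\ \ (\text{all }U),\qquad
N_{y'}(\theta_j)\le N_y(\theta_j)\ \ (\text{all }j),\qquad
\sum_\pi y'_\pi\sum_aa\,\pi_a\le Zd .
\]
The vector $y$ is feasible for this program. Apart from nonnegativity and one equation per unit, the program has at most $\eps^{-2}+1$ constraints. Thus at most $\eps^{-2}+1$ units have more than one plan in the support of $y'$.

For every unit, choose a cheapest plan in the support of $y'$. The chosen batches cost at most $\sum_\pi f(\pi)y_\pi$. For the units with more than one plan in the support, give each chosen batch a bin of its own. This takes at most $(\eps^{-2}+1)(M+1)$ bins.

\emph{Packing the other batches.} They have total size at most $Zd$. By~\eqref{eq:checkpoint}, for every $\theta\ge\theta_0$ at most $N_y(\theta)+\eps Z$ of them have size at least $\theta$. Give separate bins to the $\lceil\eps Z\rceil$ largest of the large batches, or to all of them if there are fewer.

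For every $\theta\ge\theta_0$, the number of remaining batches of size at least $\theta$ is now at most $N_y(\theta)\le\sum_Kz_K\sum_{a\ge\theta}K_a$. Proceeding by non-increasing size, we can therefore assign the remaining large batches fractionally to positions of at least their size in the configurations of $z$. They thus have a fractional packing of total multiplicity $Z$. Pack them by (F3), and then add the batches that are not large by FF. By (F2), these batches use at most $(1+2\eps)Z+g(\eps)$ bins, including the $\lceil\eps Z\rceil$ separate ones.

The total cost is at most $(1+2\eps)\bigl((1+\eps)V+1\bigr)+g(\eps)\,r$. The lemma follows because $r\ge1$ and $(1+2\eps)(1+\eps)\le1+4\eps$.
\end{proof}

Combining the two phases gives a guarantee for each individual instance.

\begin{theorem}\label{thm:instance}
Algorithm $\LS_\eps$ runs in time $g(\eps)\,|I|^{O(1)}$. For every instance $I$ and every optimal solution $\Sopt$, there is a set $\D$, admissible for $\Sopt$, such that
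\[
\LS_\eps(I)\le(1+33\eps)\,\opt(I)+E_\eps(\D)+g(\eps)\,r .
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:structure} gives $V\le(1+19\eps)\,\opt(I)+E_\eps(\D)+r$. Since $\eps\le1/10$ and $E_\eps(\D)\le\opt(I)/2$, we have $4\eps V\le14\eps\,\opt(I)+r$. Now apply Lemma~\ref{lem:select}.
\end{proof}

We next remove the parameter $\eps$. Let $C$ be an absolute integer constant such that $\LS_\eps$ takes at most $g(\eps)\,|I|^C$ steps. Algorithm $\LS$ runs $\LS_{1/t}$ for every integer $t$ with $10\le t\le n$, and aborts any run that exceeds $|I|^{C+1}$ steps. It returns the cheapest solution found, or uses one bin per item if no run finishes.

This takes polynomial time. Since $|I|\ge n\ge\nu(I)$, the run for a given $\eps$ is started and finishes whenever $\nu(I)\ge\max\{1/\eps,g(\eps)\}$. For such instances, $\LS(I)\le\LS_\eps(I)$.

\begin{proposition}\label{prop:upper}
For all $\sigma$, $\varphi$ and $\mu$, we have $R^\infty_{\LS}\bigl(\fam(\sigma,\varphi,\mu)\bigr)\le\rho(\sigma,\varphi,\mu)$.
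\end{proposition}

\begin{proof}
Fix $\eps$. If $\kappa=1/k$ with $k\ge2$, take it small enough that $\sigma+\eps\le1/k$. Let $I$ belong to the family, write $\nu:=\nu(I)$, and apply Theorem~\ref{thm:instance} to an optimal solution with $\nu$ bins.

If $\sigma>0$, any $1/\kappa$ pieces of sizes $s_c+\eps d_c$ fit in one bin. If $\sigma=0$, any $1/\eps$ of them do. In both cases $b_\eps(\D)\le(\kappa+\eps)|\D|+1$. Moreover, $|\D|\le\min\{m,\nu/2\}\le\bar\mu\nu$. Put
\[
x:=\frac1{r\nu}\sum_{c\in\D}f_c\le\bar\mu\varphi .
\]
Each class in $\D$ is active at least twice in the optimal solution, so $\opt(I)\ge r\nu(1+2x)$. Therefore
\[
\frac{E_\eps(\D)}{\opt(I)}\le\frac{x+\kappa\bar\mu}{1+2x}+\eps+\frac1\nu .
\]
The first term on the right is nondecreasing in $x$, because $2\kappa\bar\mu\le1$. It is thus at most $\rho(\sigma,\varphi,\mu)-1$, also when $\varphi=\infty$. For all sufficiently large $\nu$, we conclude that
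\[
\frac{\LS(I)}{\opt(I)}\le\rho(\sigma,\varphi,\mu)+34\eps+\frac{g(\eps)+1}{\nu}.
\]
Let $\nu\to\infty$ and then $\eps\to0$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. An upper bound on the item weights leaves the threshold unchanged, by Proposition~\ref{prop:lower}. A lower bound on them has the opposite effect, as do two other natural restrictions.

\begin{corollary}\label{cor:one}
Along any sequence of instances with $\nu(I)\to\infty$, the ratio $\LS(I)/\opt(I)$ tends to $1$ in each of the following cases:
\begin{enumerate}
\item[(a)] all item weights are at least a fixed positive fraction of the capacity;
\item[(b)] the number of items in each class is bounded by a constant;
\item[(c)] $m=o(\nu(I))$ and the ratios $f_c/r$ are bounded by a constant.
\end{enumerate}
\end{corollary}

\begin{proof}
In cases (a) and (b), condition (iii) of Definition~\ref{def:surcharge} forces $\D=\emptyset$ for all sufficiently small $\eps$, and Theorem~\ref{thm:instance} applies. In case (c), let $\varphi$ bound the ratios $f_c/r$. For every $\mu>0$ the instances eventually belong to $\fam(1,\varphi,\mu)$, and $\rho(1,\varphi,\mu)\to1$ as $\mu\to0$.
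\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have determined the asymptotic approximability of the BPPS as a function of the setup weights, the setup costs, and the number of classes. The two bounds match because they describe the same loss. A polynomial-time algorithm can be forced to pay for a third setup of a class that an optimal solution splits between two bins. Conversely, one nearly empty batch for each edge of a matching between the bins makes enough room to split all classes efficiently.

Our guarantees concern instances with many bins, and we make no claim about the absolute ratio. The lower bound reduces from \textsc{Partition} and so relies on weights encoded in binary. The constants in~\eqref{eq:constants} are very large, so $\LS$ approaches the threshold slowly and is not meant for practical use. It would be interesting to know whether the threshold can be attained with a polylogarithmic number of additional bins, as in (F3), or approached within $\eps$ in time polynomial in $1/\eps$.

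\appendix
\section{Notation summary}

\begin{center}
\small
\begin{tabular}{ll}
\toprule
\textbf{Symbol}&\textbf{Meaning}\\
\midrule
$d$, $r$, $n$, $m$&Bin capacity, bin cost, number of items, number of classes\\
$s_c$, $f_c$, $d_c$&Setup weight, setup cost and residual capacity $d-s_c$ of class $c$\\
$\nu(I)$&Least number of bins in an optimal solution\\
$\Sopt$, $q_c^\star$&An optimal solution and the number of its bins that use class $c$\\
\midrule
$\fam(\sigma,\varphi,\mu)$&Instances with $s_c\le\sigma d$, $f_c\le\varphi r$ and $m\le\mu\,\nu(I)$\\
$\rho$, $\kappa$, $\bar\mu$&The threshold and its parameters (Definition~\ref{def:family})\\
$R^\infty_{\mathcal A}(\fam)$&Asymptotic ratio of algorithm $\mathcal A$ on the family $\fam$\\
\midrule
$T$, $\Gamma$, $M$, $\beta$&Constants depending only on $\eps$, given in~\eqref{eq:constants}\\
$v_c$&Volume $w(\items_c)/d_c$ of class $c$\\
$\mathcal P_U$, $V$&List of plans of unit $U$, least value of a selection\\
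$\D$, $E_\eps(\D)$&Classes that receive an extra batch, and their surcharge\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
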